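# On the growth of the weights of tanh neural networks of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanh neural networks of fixed size approximate polynomials to any accuracy $\epsilon$, with weights that grow like a power of $1/\epsilon$. We prove that such growth is unavoidable at every depth and for every target. Given an architecture with $P$ parameters, an integrable function on the cube is either realized exactly, or every approximation with $L^1$-error $\epsilon$ has a weight of size at least $c\,\epsilon^{-1/\kappa}$, where $\kappa=P^{7P}$. The exponent does not depend on the target. An example with skip connections shows that it must be exponential in $P$.

## 1. Introduction

Quantitative approximation theorems for neural networks are usually assembled from small subnetworks that emulate monomials, products and cut-off functions. For smooth activation functions, the size of these subnetworks need not depend on the accuracy [11, 22]. Accuracy is paid for with large weights instead, which affect generalization bounds, round-off errors and training time.

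De Ryck, Lanthaler and Mishra [5] work out this cost for the hyperbolic tangent. For odd $s$, they approximate $x^s$ with $(s+1)/2$ neurons and weights $O(\epsilon^{-s/2})$. A product of $d$ numbers costs weights $O(\epsilon^{-d/2})$ with one hidden layer, but only $O(\epsilon^{-1/2})$ with $\lceil\log_2 d\rceil$ hidden layers. Their approximate partition of unity, which exploits the saturation of tanh, needs slopes of size only $O(\ln(1/\epsilon))$. They identify the growth of the weights as the main limitation of their results.

Thus depth can lower the exponent, and saturation can produce a logarithm. This suggests a question. *Can a fixed, possibly deep, tanh architecture approximate a product, or any function that it does not represent exactly, with weights that grow more slowly than every power of $1/\epsilon$?* Existing results do not decide this.

- Weights or biases must diverge when a fixed architecture approximates a function that it cannot realize [20]; see also [16, 17]. The proof is by compactness and gives no rate.
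- Lower bounds based on entropy [11, 21] concern the worst member of a function class as the size grows. They do not apply to a single target such as $x^2$. The bounds in [19] concern particular constructions.
- Tanh networks are definable in an o-minimal structure. That structure contains the exponential function, so its general growth estimate [7] yields only an iterated logarithm of $1/\epsilon$.

We show that the answer is negative. For every architecture with $P$ parameters and every $f\in L^1([0,1]^d)$ that it does not realize, there is $c>0$ such that
$$\|f-\Psi\|_{L^1([0,1]^d)}\ge c\,B^{-\kappa},\qquad \kappa=P^{7P},$$
for all networks $\Psi$ with weights bounded by $B\ge1$ and arbitrary biases. This resembles Liouville's theorem on algebraic numbers: a function that is approximated too well must itself be a network. We also construct architectures with $O(n)$ parameters that approximate $\tanh^3$ with error $O(B^{1-2^n})$. The logarithm of the best exponent is therefore determined up to a factor $O(\ln P)$.

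Section 2 fixes the setting. Section 3 introduces coordinates in which all derivatives of a network are polynomials. Section 4 contains two lemmas that let us use only derivatives of order at most $P$. The main results and examples are in Section 5, and Section 6 compares them with earlier work.

## 2. Preliminaries

We write $\sigma=\tanh$ and use standard multi-index notation. The space $\Pi_K$ of real polynomials of degree at most $K$ in $d$ variables carries a fixed Euclidean norm $|\cdot|$. Unless stated otherwise, constants may depend on the architecture and the target, but not on the parameters or on $B$.

### 2.1. Neural networks

An *architecture* is a finite directed acyclic graph with $d$ sources, the inputs, and one sink, the output. Every node other than an input is either a *tanh node* or a *linear node*. The output is linear, and there are $N\ge1$ tanh nodes.

A parameter $\theta$ assigns a weight $w_e$ to each edge and a bias to each non-input node. Such a node adds its bias to the weighted sum of its predecessors, and applies $\sigma$ if it is a tanh node. The resulting function $\Psi_\theta:\mathbb R^d\to\mathbb R$ is called a *realization*. It is real analytic and globally Lipschitz.

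We denote by $P$ the number of weights and biases, and by $L$ the number of edges of a longest path. Then $L\le P$, $d\le P$ and $4\le 2N+2\le P$. We set
$$|\theta|=\max\{1,\max_e|w_e|\},$$
so that a bound on $|\theta|$ does not restrict the biases.

The networks of [5] are the *layered* ones, in which edges join consecutive layers and all hidden nodes are tanh nodes. Our definition also covers residual networks.

### 2.2. Algebraic tools

Semialgebraic sets are closed under Boolean operations, projections and closure. We use the following further facts.

**(F1)** Semialgebraic maps do not increase dimension. A nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$, and it is a smooth submanifold near at least one of its points [3].

**(F2)** A positive semialgebraic function $m$ on $[1,\infty)$ satisfies $m(B)\sim cB^{-\beta}$ as $B\to\infty$, for some $c>0$ and $\beta\in\mathbb Q$ [3].

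**(F3)** Over an algebraically closed field, let the degree of an affine variety be the sum of the degrees of its irreducible components. A variety defined by $r$ equations of degree at most $D\ge1$ has degree at most $D^r$. So does the Zariski closure of any linear image of it [12].

**(F4)** Consider a polynomial and a nowhere vanishing polynomial vector field on $\mathbb C^n$, both of degree at most $D$, where $D\ge n$. The restriction of the polynomial to a trajectory is either identically zero or has only zeros of order at most $n(2nD)^{2n}$. This is a weak form of Gabrielov's estimate [9].

## 3. Polynomial coordinates for tanh neural networks

We replace the biases by the values of the tanh nodes and of the output at a base point. For $B\ge1$, let
$$S_B=\{p=(w,t,\eta):\ |w_e|\le B\text{ for all edges }e,\ \ |t_v|\le1\text{ for all tanh nodes }v,\ \ \eta\in\mathbb R\}.$$
The vector $p$ has at most $P$ coordinates. The values $t_v=\pm1$ correspond to infinite biases.

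For $z\in\mathbb R^d$, put $\delta_v=z_i$ at the $i$-th input. At the other nodes, define recursively
$$u_v=\sum_{v'\to v}w_{v'v}\,\delta_{v'},\qquad 
\delta_v=\begin{cases}u_v&\text{at linear nodes},\\[4pt] \dfrac{(1-t_v^2)\,\sigma(u_v)}{1+t_v\,\sigma(u_v)}&\text{at tanh nodes}.\end{cases}\tag{1}$$
Finally, set
$$\Phi_p(z)=\eta+\delta_{\rm out},\qquad \tau_zp=\big(w,\,(t_v+\delta_v)_v,\,\Phi_p(z)\big).$$
Both are continuous in $(p,z)$, since the denominators in (1) are positive.

**Lemma 3.1.** *Let $B\ge1$ and $a,z\in\mathbb R^d$.*

1. *The functions $\Phi_p$ with $p\in S_B$ are exactly the functions $\Psi_\theta(a+\cdot)$ with $|\theta|\le B$.*
2. *The map $\tau_z$ is a homeomorphism of $S_B$.*
3. *There are polynomials $T_\alpha\in\mathbb Z[p]$ of degree at most $1+(3L-1)|\alpha|$, depending only on the architecture, such that $D^\alpha\Phi_p(z)=T_\alpha(\tau_zp)$.*

*Proof.* Given $\theta$, let $t_v$ and $\eta$ be the values of the tanh nodes and the output at $a$. By the addition formula for $\sigma$, $\delta_v$ is the increment of node $v$ between $a$ and $a+z$. Hence $\Psi_\theta(a+\cdot)=\Phi_p$.

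Conversely, if all $|t_v|<1$, the biases can be chosen one after another to produce $(t,\eta)$. If $t_v=\pm1$, then $\delta_v\equiv0$. In that case $\Phi_p$ is unchanged when $t_v$ and the weights entering $v$ are replaced by zero. This proves 1.

When all $|t_v|<1$, the map $\tau_z$ moves the base point from $a$ to $a+z$. Thus $\tau_zp\in S_B$ and $\tau_{-z}\tau_zp=p$. Both statements extend to $S_B$ by continuity, which proves 2.

At a tanh node, $\partial\delta_v/\partial u_v=1-(t_v+\delta_v)^2$. The chain rule gives $\partial_{z_i}\tau_zp=X_i(\tau_zp)$, where $X_i$ is a polynomial vector field with integer coefficients and degree at most $3L$. Regard $X_i$ as a derivation and take $T_\alpha=X_1^{\alpha_1}\cdots X_d^{\alpha_d}\eta$. ∎

At the scale $B^{-L}$, networks are uniformly close to polynomials.

**Lemma 3.2.** *Fix $K\in\mathbb N$ and $r>0$. On $|y|_\infty\le r$, the function $y\mapsto\Phi_p(B^{-L}y)$ differs from its Taylor polynomial of degree $K$ at $0$ by $O(B^{-K})$ as $B\to\infty$, uniformly in $p\in S_B$. The same bound holds for each fixed derivative of the difference.*

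*Proof.* If $u_v\in\mathbb C$ and $|u_v|\le1/4$, then (1) gives $|\delta_v|\le2|u_v|$. Let $z\in\mathbb C^d$ satisfy $|z|_\infty\le\frac14(2PB)^{1-L}$. By induction, $|u_v|$ and $|\delta_v|$ are at most $(2PB)^k|z|_\infty$ if all paths to $v$ have at most $k$ edges. Here we use that $k\le L-1$ suffices at tanh nodes.

It follows that $\Phi_p(B^{-L}y)-\eta$ is holomorphic and bounded by $PB$ on a polydisc of radius $c_0B$, where $c_0>0$ depends only on the architecture. Cauchy's estimates give the claim. ∎

**Lemma 3.3.** *Restrict two realizations to a line parallel to a coordinate axis. Their difference is either identically zero or has only zeros of order at most $P(2P)^{4P}$.*

*Proof.* Consider the line parameter, the values of the $2N$ tanh nodes, and the difference of the outputs. These $2N+2\le P$ functions solve a polynomial differential system of degree at most $2L\le2P$. Its vector field does not vanish, since its first component is $1$. Apply (F4) with $D=2P$. ∎

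## 4. Reduction to derivatives of low order

Two networks can share exponentially many derivatives at a point, and elimination with that many derivatives would give a poor exponent. The next lemma detects the scale of a family of polynomials from derivatives of order at most $P$, taken at a suitably shifted point. It does so through a *local* minimum. We write
$$J_\xi Q=\big(D^\alpha Q(\xi)\big)_{|\alpha|\le P}.$$

**Lemma 4.1.** *Let $Y\subset\Pi_K$ be nonempty, closed and semialgebraic, with $0\notin Y$ and $\dim Y\le P$. Then there are $Q_0\in Y$, an open ball $U$ centred at $Q_0$, a point $\xi\in\mathbb R^d$ and a quadratic form $\phi$ with rational coefficients such that*
$$\phi(J_\xi Q)>0\quad\text{on }\overline U,\qquad \phi(J_\xi Q)>\phi(J_\xi Q_0)\quad\text{on }Y\cap\partial U.\tag{2}$$

*Proof.* The cone $\Gamma=\{\lambda Q:\lambda>0,\ Q\in Y\}$ has dimension at most $P+1$. By (F1), it is a smooth submanifold near some point, and hence near every point of the ray through that point. Let $Q_0$ be the point of $Y$ on this ray that is closest to the origin. Let $T$ be the tangent space of $\Gamma$ at $Q_0$.

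We claim that $J_\xi$ is injective on $T$ for some $\xi$. Composition with the curve
$$\gamma(r)=\big(r,r^{K+1},\dots,r^{(K+1)^{d-1}}\big)$$
is injective on $\Pi_K$. A basis of $T$ therefore gives at most $P+1$ linearly independent polynomials in $r$. Their Wronskian is nonzero at some $r_0$, and $\xi=\gamma(r_0)$ has the required property.

Consequently, $J_\xi$ is injective on $\Gamma\cap U'$ for some neighbourhood $U'$ of $Q_0$. Since $Q_0\in T$, the vector $j_0=J_\xi Q_0$ is nonzero. Put $\ell(j)=\langle j,j_0\rangle/|j_0|^2$. Choose $U$ so small that all $Q\in\overline U$ satisfy
$$Q\in U',\qquad \ell(J_\xi Q)\ge\tfrac12,\qquad \ell(J_\xi Q)\,Q_0\in U'.$$
For $M>0$, define
$$\phi_M(j)=\ell(j)^2+M\,|j-\ell(j)j_0|^2.$$
Then $\phi_M(j_0)=1$, and $\phi_M\circ J_\xi\ge1/4$ on $\overline U$.

Let $Q\in Y\cap\partial U$ and $j=J_\xi Q$. If $j\ne\ell(j)j_0$, then $\phi_M(j)>1$ for large $M$. If $j=\ell(j)j_0$, injectivity gives $Q=\ell(j)Q_0$. The choice of $Q_0$ then forces $\ell(j)>1$, so again $\phi_M(j)>1$.

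By compactness, one $M$ works on all of $Y\cap\partial U$. Thus $\phi_M$ satisfies (2), and so does any sufficiently close form with rational coefficients. ∎

We next show that local minimum values satisfy an algebraic equation of controlled degree. For a ring homomorphism $\chi$, we write $G^\chi$ for the polynomial obtained by applying $\chi$ to the coefficients of $G$.

**Lemma 4.2.** *Let $\mathcal R$ be an integral domain containing $\mathbb Q$, and let $G\in\mathcal R[p,B]$ have degree at most $D\ge1$. There is a nonzero $R\in\mathcal R[B,\lambda]$ of degree at most $(D+1)^{P+1}$ such that*
$$R^\chi\big(B,G^\chi(q,B)\big)=0$$
*for every homomorphism $\chi:\mathcal R\to\mathbb R$, every $B\ge1$ and every local minimizer $q$ of $G^\chi(\cdot,B)$ on $S_B$.*

*Proof.* A local minimizer and its value $\lambda$ solve the image under $\chi$ of the system
$$\lambda=G,\qquad (B^2-w_e^2)\,\partial_{w_e}G=0,\qquad (1-t_v^2)\,\partial_{t_v}G=0,\qquad \partial_\eta G=0.\tag{3}$$
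These are at most $P+1$ equations of degree at most $D+1$. Let $k$ be the fraction field of $\mathcal R$, and let $V$ be the solution set of (3) over its algebraic closure $\overline k$.

For fixed $B\in\overline k$, each solution is a critical point of the restriction of $G(\cdot,B)$ to one of finitely many affine subspaces. In characteristic zero, a polynomial has finitely many critical values. Hence the projection of $V$ to the $(B,\lambda)$-plane has dimension at most one. By (F3), some nonzero polynomial $R$ of degree at most $(D+1)^{P+1}$ vanishes on it.

After normalizing one coefficient to $1$ and averaging over Galois conjugates, we may assume $R\in k[B,\lambda]$. By the Nullstellensatz, a power of $R$ lies in the ideal generated by (3) over $k$. Multiplying $R$ by a nonzero element of $\mathcal R$ clears all denominators in this identity. We can then apply $\chi$ to it. ∎

## 5. Main results

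### 5.1. Approximation of analytic functions

**Theorem 5.1.** *Fix an architecture. Let $\Omega\subset\mathbb R^d$ be open and connected, and let $f:\Omega\to\mathbb R$ be real analytic. If $f$ is not the restriction of a realization, then there is $c>0$ such that for all $\theta$,*
$$\|f-\Psi_\theta\|_{L^1(\Omega)}\ge c\,|\theta|^{-\kappa_0},\qquad \kappa_0=(7LP)^{P+1}.$$

*Proof.* We first show that the least error at scale $B^{-L}$ around a generic point behaves like some power $B^{-\beta}$. We then relate this power to a local minimum of a polynomial of low degree, which bounds $\beta$.

**Step 1: choice of the base point.** Let $\mathcal R$ be the ring of functions on $\Omega$ generated by $\mathbb Q$ and all $D^\alpha f$. It is a countable integral domain, and each of its nonzero elements vanishes only on a null set. We may therefore fix $a\in\Omega$ with
$$r(a)\ne0\qquad\text{for all }r\in\mathcal R\setminus\{0\}.\tag{4}$$

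**Step 2: a power law with unknown exponent.** The polynomials $T_\alpha-D^\alpha f(a)$ have no common zero in $\bigcup_BS_B$. Indeed, at such a zero, Lemma 3.1 and analytic continuation would make $f$ a realization. By Hilbert's basis theorem, the same holds for those with $|\alpha|\le K_0$, for some $K_0$. Hence
$$\min_{p\in S_B}\ \max_{|\alpha|\le K_0}|T_\alpha(p)-D^\alpha f(a)|$$
is a positive semialgebraic function of $B$. The minimum exists because $T_0=\eta$ and the other coordinates range over a compact set. By (F2), this function is at least $B^{-\beta_0}$ for some $\beta_0\ge0$ and all large $B$.

Fix an integer $K>\beta_0+LK_0$. Define
$$e_{p,B}(y)=\Phi_p(B^{-L}y)-f(a+B^{-L}y).$$
Its Taylor polynomial of degree $K$ is
$$E_{p,B}(y)=\sum_{|\alpha|\le K}B^{-L|\alpha|}\big(T_\alpha(p)-D^\alpha f(a)\big)\frac{y^\alpha}{\alpha!}.$$
The function $m(B)=\min_{p\in S_B}|E_{p,B}|$ is positive and semialgebraic, and it is at least $cB^{-\beta_0-LK_0}$ for large $B$. So $m(B)\sim c_1B^{-\beta}$ for some $c_1>0$ and $\beta<K$. Lemma 3.2 now gives
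$$e_{p,B}-E_{p,B}=o(m(B))\qquad(B\to\infty).\tag{5}$$
This holds uniformly for $p\in S_B$ and bounded $y$, and also after taking any fixed derivative in $y$.

**Step 3: the limiting error profiles.** Put
$$Z=\{(E_{p,B}/m(B),\,1/B):B\ge1,\ p\in S_B\},\qquad Y=\{Q\in\Pi_K:(Q,0)\in\overline Z\}.$$
The set $Y$ is closed and semialgebraic, and $|Q|\ge1$ on $Y$. It is nonempty, because minimizers give points on the unit sphere. Since $\dim Z\le P+1$ and $Y\times\{0\}\subset\overline Z\setminus Z$, (F1) gives $\dim Y\le P$.

Let $Q_0,U,\xi,\phi$ be given by Lemma 4.1. Choose $B_i\to\infty$ and $p_i\in S_{B_i}$ with $E_{p_i,B_i}/m(B_i)\to Q_0$. For large $i$, let $p_i^*$ minimize
$$F_i(p)=m(B_i)^{-2}\,\phi(J_\xi e_{p,B_i})$$
on the nonempty compact set $\{p\in S_{B_i}:E_{p,B_i}/m(B_i)\in\overline U\}$. By (5), uniformly on this set,
$$F_i(p)=\phi\big(J_\xi E_{p,B_i}/m(B_i)\big)+o(1).$$

Suppose that $E_{p_i^*,B_i}/m(B_i)\in\partial U$ for infinitely many $i$. Since $F_i(p_i^*)\le F_i(p_i)$, a limit point $Q\in Y\cap\partial U$ would satisfy $\phi(J_\xi Q)\le\phi(J_\xi Q_0)$. This contradicts (2). Hence, for large $i$, the point $p_i^*$ is a local minimizer of $F_i$ on $S_{B_i}$. The first inequality in (2) shows that $F_i(p_i^*)\asymp1$.

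**Step 4: bounding the exponent.** Define
$$G(p,B)=\phi\Big(\big(B^{L(P-|\alpha|)}(T_\alpha(p)-D^\alpha f)\big)_{|\alpha|\le P}\Big)\in\mathcal R[p,B].$$
By Lemma 3.1, its degree is at most $6LP$. Let $z_i=B_i^{-L}\xi$, and let $\chi_i:\mathcal R\to\mathbb R$ be evaluation at $a+z_i$. The same lemma gives
$$G^{\chi_i}(\tau_{z_i}p,B_i)=B_i^{2LP}\,m(B_i)^2\,F_i(p).$$
As $\tau_{z_i}$ is a homeomorphism of $S_{B_i}$, the polynomial $G^{\chi_i}(\cdot,B_i)$ has a local minimum on $S_{B_i}$ with value
$$\lambda_i\asymp B_i^{\,2LP-2\beta}.$$

Put $\Delta=(6LP+1)^{P+1}$. Lemma 4.2 provides coefficients $r_{jl}\in\mathcal R$, independent of $i$ and not all zero, such that
$$\sum_{j+l\le\Delta}r_{jl}(a+z_i)\,B_i^j\lambda_i^l=0.$$
By (4), each term with $r_{jl}\neq0$ has exact order $B_i^{\,j+l(2LP-2\beta)}$. Since the sum vanishes, the largest of these orders occurs for two different pairs $(j,l)$ and $(j',l')$. Necessarily $l\ne l'$, and so
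$$2\beta-2LP=\frac{j-j'}{l-l'}\le\Delta.$$

**Step 5: final error bound.** Let $B$ be large and $|\theta|\le B$, and write $\Psi_\theta(a+\cdot)=\Phi_p$. By (5) and the equivalence of norms on $\Pi_K$,
$$\|f-\Psi_\theta\|_{L^1(\Omega)}\ge B^{-Ld}\,\|e_{p,B}\|_{L^1([-1,1]^d)}\ge c\,B^{-Ld-\beta}.$$
Here $Ld+\beta\le2LP+\Delta/2\le\kappa_0$. Taking $B=\max\{B_0,|\theta|\}$, with $B_0$ large and fixed, completes the proof. ∎

**Corollary 5.2** (Monomials and multiplication). *Fix an architecture, and let $f$ be a polynomial of degree at least two. There is $c>0$ such that $\|f-\Psi_\theta\|_{L^1([0,1]^d)}\le\epsilon$ implies $|\theta|\ge c\,\epsilon^{-1/\kappa_0}$. For layered architectures, this holds for every nonconstant polynomial.*

*Proof.* A realization that equals $f$ on the cube equals $f$ on $\mathbb R^d$. But realizations are globally Lipschitz, and layered ones are bounded. ∎

The same bound follows for errors in the norms $W^{k,\infty}$ used in [5], since they dominate the $L^1$-norm.

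### 5.2. Approximation of integrable functions

We now remove all regularity assumptions.

**Theorem 5.3.** *Fix an architecture with $P$ parameters, and let $f\in L^1([0,1]^d)$. Either $f$ equals a realization almost everywhere, or there is $c>0$ such that for all $\theta$,*
$$\|f-\Psi_\theta\|_{L^1([0,1]^d)}\ge c\,|\theta|^{-\kappa},\qquad\kappa=P^{7P}.$$

*Proof.* Suppose the inequality fails for every $c>0$. Then there are parameters $\theta_i$ with
$$\sum_i|\theta_i|^\kappa\,\|f-\Psi_{\theta_i}\|_{L^1([0,1]^d)}<\infty.\tag{6}$$

**Step 1: the target is piecewise a realization.** By (6), $\Psi_{\theta_i}\to f$ almost everywhere. After changing $f$ on a null set, Lemma A.1 gives finitely many open connected sets that cover the cube up to a null set, and on each of which $f$ is analytic. Since $\kappa\ge\kappa_0$, Theorem 5.1 and (6) show that $f$ equals a realization on each of them.

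Let $\psi_1,\dots,\psi_n$ be the distinct realizations that occur, and let $A_j$ be the union of the sets belonging to $\psi_j$. We assume $n\ge2$ and derive a contradiction.

**Step 2: choice of a line.** The indicator of $A_1$ is not almost everywhere constant on the cube. By Fubini's theorem, the same holds on a set of positive measure of lines parallel to some coordinate vector $\mathbf e$. Almost every such line has the following properties within the cube:

- the sets $A_j$ meet it in finitely many intervals, which cover all but finitely many of its points;
- the restrictions of $\psi_1,\dots,\psi_n$ to it are distinct;
- (6) holds for the $L^1$-norm on the line.

Fix such a line $\Lambda$. It contains an interior point $a$ with $f=\psi_j$ immediately before $a$ and $f=\psi_k$ immediately after $a$, where $j\ne k$.

**Step 3: the cost of a junction.** Write
$$(\psi_k-\psi_j)(a+z\mathbf e)=\gamma z^\mu+O(z^{\mu+1}),\qquad\gamma\ne0.$$
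By Lemma 3.3, $\mu\le P(2P)^{4P}$. Let $|\theta|\le B$ and $\rho=B^{-L}$. Lemma 3.2 with $K=L\mu+1$ gives
$$(f-\Psi_\theta)(a+\rho y\mathbf e)=\gamma\rho^\mu y^\mu\mathbf 1_{\{y>0\}}-Q_\theta(y)+o(\rho^\mu),\qquad 0<|y|\le1.$$
Here $Q_\theta$ is a polynomial of degree at most $K$, and the remainder is uniform in $\theta$ and $y$ as $B\to\infty$.

The function $y^\mu\mathbf 1_{\{y>0\}}$ has positive distance in $L^1(-1,1)$ from the polynomials of degree at most $K$. For large $B$, it follows that
$$\|f-\Psi_\theta\|_{L^1(\Lambda)}\ge c\,B^{-L(\mu+1)}.$$
Since $P\ge4$, we have $L(\mu+1)\le2P^2(2P)^{4P}\le P^{7P}$. This contradicts (6) on $\Lambda$. Hence $n=1$. ∎

One consequence concerns training.

**Corollary 5.4.** *Let $f$ satisfy the second alternative of Theorem 5.3. Let $\mathcal L\ge0$ be a loss function such that*
$$\|f-\Psi_\theta\|_{L^1}\le C\,|\theta|^q\,\mathcal L(\theta)^\omega$$
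*for some $C,\omega>0$ and $q\ge0$. Then every sequence $(\theta_k)_{k\ge1}$ with bounded increments satisfies $\mathcal L(\theta_k)\ge c\,k^{-(\kappa+q)/\omega}$ for some $c>0$.*

*Proof.* Insert $|\theta_k|=O(k)$ into Theorem 5.3. ∎

The hypothesis holds for the squared $L^2$-error, and for physics-informed losses that admit such a stability estimate. Clipped gradient descent with bounded step sizes, for example, cannot drive these losses to zero faster than algebraically.

### 5.3. Examples

We first show that the exponent in Theorems 5.1 and 5.3 must be exponential in $P$.

**Theorem 5.5.** *No architecture realizes $\sigma(x)^3$ on an interval. On the other hand, for every $n$ there is an architecture with at most $Cn$ parameters, $C$ absolute, such that for all large $B$ some $\theta$ with $|\theta|\le B$ satisfies*
$$\sup_{x\in\mathbb R}|\sigma(x)^3-\Psi_\theta(x)|\le C_n\,B^{1-2^n}.$$

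*Proof.* The first statement is Lemma A.2. For the second, we compute
$$u_h(x)=\operatorname{artanh}(h\sigma(x)),\qquad 0<h\le\tfrac14,$$
by a Newton iteration and then apply an exact identity. In Steps 1 and 2, all constants are absolute.

**Step 1: the Newton multiplier.** We need to multiply by
$$M=\frac1{\sigma'(u_h)}=\frac1{1-h^2\sigma(x)^2}.$$
Let $b=\operatorname{artanh}h$, $C_0=\cosh x$ and $C_\pm=\cosh(x\pm b)$. Put $g_0=C_0^{-2}=\sigma'(x)$ and $g_\pm=C_\pm^{-2}=\sigma'(x\pm b)$. From
$$C_+C_-=C_0^2+\sinh^2b=\frac{C_0^2\cosh^2b}{M}$$
we obtain
$$M=\cosh^2b\,\Big(1-g_0\sinh^2b+\frac{g_0}{C_+C_-}\sinh^4b\Big).$$
Squaring $C_++C_-=2C_0\cosh b$ and multiplying by $g_0g_+g_-/2$ gives
$$\frac{g_0}{C_+C_-}=2g_+g_-\cosh^2b-\tfrac12\,g_0(g_++g_-).$$
Thus $M$ is a quadratic polynomial in $g_0,g_+,g_-$ with bounded coefficients.

For $\gamma\in\{0,\pm b\}$, the two-neuron expression
$$\mathcal D_\gamma(r)=\sigma(x+\gamma+r)-\sigma(x+\gamma)$$
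equals $\sigma'(x+\gamma)\,r+O(r^2)$ and satisfies $|\mathcal D_\gamma(r)|\le|r|$. Replace each multiplication by $g_0$ or $g_\pm$ with the corresponding $\mathcal D_\gamma$. This gives a network $\widehat M(x,r)$ of bounded size, with bounded weights, such that $\widehat M(x,r)=Mr+O(r^2)$.

**Step 2: the iteration.** Define
$$u^{(0)}=h\sigma(x),\qquad u^{(k+1)}=u^{(k)}+\widehat M\big(x,\ h\sigma(x)-\sigma(u^{(k)})\big).$$
Taylor's theorem gives
$$h\sigma(x)-\sigma(u)=(u_h-u)/M+O(|u_h-u|^2).$$
Therefore $|u^{(k+1)}-u_h|\le C|u^{(k)}-u_h|^2$. Since $u^{(0)}-u_h=O(h^3)$, we get $|u^{(n)}-u_h|\le(C'h^3)^{2^n}$. Storing each iterate in a linear node, every step uses a bounded number of parameters.

**Step 3: the cube.** The addition formula for three arguments, applied to the values $2y,2y,-y$, yields
$$\sigma\big(2\operatorname{artanh}(2y)-\operatorname{artanh}y\big)=\frac{3y-4y^3}{1+4y^2-2y^2-2y^2}=3y-4y^3.$$
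For $h\le1/8$, it follows that
$$\sigma(x)^3=\frac{3h\,\sigma(x)-\sigma(2u_{2h}-u_h)}{4h^3}.$$
Replace $u_h$ and $u_{2h}$ by their $n$-th iterates and take $h=B^{-1/3}$. ∎

For the networks of [5, Lemma 3.1], which have small slopes and no biases, the exponent can be found exactly.

**Proposition 5.6.** *Let $s=2m+1$ and $n\ge m+1$. As $B\to\infty$,*
$$\inf_{|a_j|\le1,\ |c_j|\le B}\Big\|x^s-\sum_{j=1}^nc_j\,\sigma(a_jx)\Big\|_{L^\infty(0,1)}\asymp B^{-2(n-m)/s}.$$
*In particular, for $n=(s+1)/2$, the growth $\epsilon^{-s/2}$ in [5] is optimal within this class.*

*Proof.* Write $\sigma(x)=\sum_k\sigma_kx^{2k+1}$. The series has radius of convergence $\pi/2$, and no $\sigma_k$ vanishes.

For the upper bound, solve the Vandermonde system $\sum_j\gamma_jj^{2k+1}=\delta_{km}/\sigma_m$ for $0\le k<n$. The choice $a_j=jh$, $c_j=h^{-s}\gamma_j$ gives the error $O(h^{2(n-m)})$.

For the lower bound, let $\epsilon$ be the error of a given network. Order the numbers $z_j=a_j^2$ decreasingly, and put
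$$\nu_k=\sum_jc_ja_jz_j^k-\delta_{km}/\sigma_m.$$
Up to sign, the error function is $\sum_k\sigma_k\nu_kx^{2k+1}$. The sequence $(\nu_k)$ satisfies the linear recurrence with characteristic polynomial $z^{m+1}\prod_j(z-z_j)$, whose roots lie in $[0,1]$.

Solutions of such recurrences with $\max_{k\le n+m}|\nu_k|=1$ obey a common polynomial growth bound. The corresponding functions therefore form a compact subset of $C([0,1])$ that does not contain $0$. By homogeneity, $|\nu_k|\le C\epsilon$ for $k\le n+m$. Hence every polynomial $Q=\sum_kQ_kz^k$ with bounded coefficients and degree at most $n+m$ satisfies
$$\sum_jc_ja_jQ(z_j)=Q_m/\sigma_m+O(\epsilon).\tag{7}$$

For large $B$, define $h\le1$ by $nBh^s=1/(2|\sigma_m|)$. Let $r$ be the number of $j$ with $z_j>h^2$.

- If $r\ge n-m$, take $Q=\prod_{j\le n}(z-z_j)$. The left side of (7) vanishes, and $|Q_m|\ge z_1\cdots z_{n-m}$.
- If $r<n-m$, take $Q=z^m\prod_{j\le r}(z-z_j)$. Then $|Q_m|=z_1\cdots z_r$, and the left side of (7) has modulus at most $nBh^s|Q_m|=|Q_m|/(2|\sigma_m|)$.

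In both cases, $C\epsilon\ge|Q_m|\ge h^{2(n-m)}$. ∎

**Remark 5.7.** Theorem 5.3 depends on both the domain and the activation function. On $[-2,-1]\cup[1,2]$, the neuron $\sigma(Bx)$ approximates the sign function, which is not a realization, with error at most $2e^{-2B}$. This is the mechanism behind the logarithmic slopes in the partition of unity of [5]. For the softplus activation, $\ln(1+e^{x+B})-B=x+O(e^{-B})$ on $[0,1]$, although a single softplus neuron cannot realize $x$.

## 6. Summary and discussion

A fixed tanh architecture either represents a function exactly or needs weights of at least polynomial size in $1/\epsilon$ to approximate it. Let $\kappa^*(P)$ be the infimum of the exponents for which Theorem 5.3 holds for all architectures with at most $P$ parameters. Theorems 5.3 and 5.5 give, for large $P$ and an absolute $c>0$,
$$2^{cP}\le\kappa^*(P)\le P^{7P}.$$
The results carry over to the logistic function by an affine change of variables. Table 1 places them next to earlier statements.

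| Source | Target | Architecture | Size of parameters at accuracy $\epsilon$ |
|---|---|---|---|
| [5, Lemma 3.1] | $x^s$, $s$ odd | shallow | $O(\epsilon^{-s/2})$ suffices |
| [20] | not realizable | layered, fixed | must diverge |
| consequence of [7] | definable, not realizable (sup norm) | any, fixed | at least an iterated logarithm |
| Theorem 5.3 | integrable, not realizable | any, fixed | at least $c\,\epsilon^{-1/P^{7P}}$ |
| Theorem 5.5 | $\tanh^3$ | $O(n)$ parameters | $O(\epsilon^{-1/(2^n-1)})$ suffices |

*Table 1: Growth of the parameters in networks of fixed size.*

The closest earlier result is the divergence theorem of Petersen, Raslan and Voigtlaender [20], which Theorem 5.3 makes quantitative for tanh. The recent papers [2, 10] study the geometry of tanh networks at nondegenerate parameters. Our question concerns parameters that escape to infinity.

Several ingredients have predecessors. The polynomial differential equation of the activation underlies the Pfaffian approach to neural networks [15]. Bounding minima by eliminating critical points is standard in effective real algebraic geometry [14, 23]. The idea that about as many derivatives as variables should control an order of vanishing is due to Gabrielov [9], who uses Milnor fibres. The set of limiting profiles is a real counterpart of the exceptional divisors in the effective Nullstellensatz of Ein and Lazarsfeld [8].

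A direct combination of multiplicity estimates with effective Łojasiewicz inequalities would involve polynomials of degree $P^{O(P)}$ in $P$ variables, and hence an exponent $P^{O(P^2)}$. Lemma 4.1 and the shift of the base point avoid this loss.

Theorem 5.5 combines the classical use of Newton's method for elementary functions [4] with multiplication by finite differences [22]. Doubly exponential convergence in the depth is obtained for a different activation function in [13].

The results have three limitations. First, the constant $c$ is not effective, so they do not constrain networks whose size grows with the accuracy. Second, a factor of order $\ln P$ remains between our bounds on $\ln\kappa^*(P)$. Third, Theorem 5.5 uses linear nodes and skip connections. The lower bounds on the weights apply to layered networks, but for these our examples only show that the exponent grows at least linearly with the width (Proposition 5.6 with $s=1$). We do not determine its true order for layered networks.

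## Appendix A. Auxiliary results

**Lemma A.1.** *Suppose that realizations $\Psi_{\theta_i}$ of one architecture converge almost everywhere on $[0,1]^d$ to a real-valued function $f$. Then there are finitely many disjoint open connected sets, covering the cube up to a null set, on each of which $f$ equals an analytic function almost everywhere. Each set meets every line in finitely many intervals.*

*Proof.* We follow the treatment of limit sets in [6] and use two results.

- The structure $\mathbb R_{\rm an,exp}$ is o-minimal. The domain of each definable function splits into finitely many connected definable analytic cells on which the function is analytic [7].
- If a set is definable with parameters in an elementary extension of an o-minimal structure on $\mathbb R$, then its set of real points is definable in the original structure [18].

Let $\mathcal U$ be a nonprincipal ultrafilter on $\mathbb N$. The map $(\theta,x)\mapsto\Psi_\theta(x)$ is definable. By the second result, applied to the ultrapower, so is
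$$A=\big\{(x,y)\in[0,1]^d\times\mathbb R:\ \{i:\Psi_{\theta_i}(x)<y\}\in\mathcal U\big\}.$$
Let $g(x)=\inf\{y:(x,y)\in A\}$ where this is finite, and $g(x)=0$ elsewhere. Then $g$ is definable and equals $f$ almost everywhere. Take the open cells of an analytic cell decomposition for $g$. The other cells are null sets, and the statement on lines is o-minimality. ∎

**Lemma A.2.** *No architecture realizes $\sigma(x)^3$ on an interval.*

*Proof.* We use Ax's theorem [1]: if analytic germs $y_1,\dots,y_m$ in one variable are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

Suppose that a realization exists, and let $g_1,\dots,g_N$ be the arguments of its tanh nodes. Then
$$\sigma(x)^3=b+b'x+\sum_jc_j\,\sigma(g_j),\tag{8}$$
and each $g_j$ is an affine function of $x$ and the $\sigma(g_k)$.

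Modulo constants, the functions $2x,2g_1,\dots,2g_N$ generate a free abelian group. Choose integer combinations $y_1,\dots,y_m$ of them that form a basis, and put $E_i=e^{y_i}$. Each of $e^{2x}$ and $e^{2g_j}$ has the form $\lambda E^\nu$ with $\lambda>0$ and $\nu\in\mathbb Z^m$. Hence all $\sigma(g_j)$ lie in $\mathbb C(E)$, and all $y_i$ lie in $\mathbb C(x,E)$. By Ax's theorem, $x,E_1,\dots,E_m$ are algebraically independent.

Thus (8) is an identity of rational functions in independent variables, in which each tanh has the form $1-2/(1+\lambda E^\nu)$. For $\nu\ne0$, the Laurent polynomial $1+\lambda E^\nu$ is squarefree and not a unit. Along an irreducible factor of $1+e^{2x}$, the left side of (8) therefore has a pole of order three, while the right side has a pole of order at most one. This is a contradiction. ∎

## References

[1] J. Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971) 252–268.

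[2] I. Bioli, I. C. Gonnella, C. Marcati, F. Pichi, Irreducible shallow tanh neural networks are a manifold, arXiv:2611.30553 (2026).

[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[4] R. P. Brent, Fast multiple-precision evaluation of elementary functions, J. ACM 23 (1976) 242–251.

[5] T. De Ryck, S. Lanthaler, S. Mishra, On the approximation of functions by tanh neural networks, Neural Networks 143 (2021) 732–750.

[6] L. van den Dries, Limit sets in o-minimal structures, in: O-minimal Structures, Proceedings of the RAAG Summer School Lisbon 2003, Cuvillier, 2005.

[7] L. van den Dries, C. Miller, On the real exponential field with restricted analytic functions, Israel J. Math. 85 (1994) 19–56.

[8] L. Ein, R. Lazarsfeld, A geometric effective Nullstellensatz, Invent. Math. 137 (1999) 427–448.

[9] A. Gabrielov, Multiplicity of a zero of an analytic function on a trajectory of a vector field, in: The Arnoldfest, Fields Inst. Commun. 24, AMS, 1999, 191–200.

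[10] P. Grohs, M. Trödler, Full rank and stable sampling of tanh networks, arXiv:2611.25867 (2026).

[11] I. Gühring, M. Raslan, Approximation rates for neural networks with encodable weights in smoothness spaces, Neural Networks 134 (2021) 107–130.

[12] J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, Theoret. Comput. Sci. 24 (1983) 239–277.

[13] W. Huang, H. Zhang, Neural approximation by function composition: rigidity and doubly exponential convergence, arXiv:2609.25874 (2026).

[14] G. Jeronimo, D. Perrucci, E. Tsigaridas, On the minimum of a polynomial function on a basic closed semialgebraic set and applications, SIAM J. Optim. 23 (2013) 241–255.

[15] M. Karpinski, A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, J. Comput. System Sci. 54 (1997) 169–176.

[16] J. Kranz, D. Gallon, S. Dereich, A. Jentzen, SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures, arXiv:2505.09572 (2025).

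[17] S. Mahan, E. J. King, A. Cloninger, Nonclosedness of sets of neural networks in Sobolev spaces, Neural Networks 137 (2021) 85–96.

[18] D. Marker, C. Steinhorn, Definable types in o-minimal theories, J. Symbolic Logic 59 (1994) 185–198.

[19] E. Morina, M. Holler, On the growth of the parameters of approximating ReLU neural networks, arXiv:2406.14936 (2024).

[20] P. Petersen, M. Raslan, F. Voigtlaender, Topological properties of the set of functions generated by neural networks of fixed size, Found. Comput. Math. 21 (2021) 375–444.

[21] G. Petrova, P. Wojtaszczyk, Limitations on approximation by deep and shallow neural networks, arXiv:2212.02223 (2022).

[22] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numerica 8 (1999) 143–195.

[23] P. Solernó, Effective Łojasiewicz inequalities in semialgebraic geometry, Appl. Algebra Engrg. Comm. Comput. 2 (1991) 1–14.
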